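# Gradient Distortion Beyond Quadratics: Convex Objectives Are Strictly Harder

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of Sharpness-Aware Minimization often control the update direction through its relative gradient distortion $\delta<1$. We ask which rate $T^{-\alpha}$ this information alone supports on $L$-smooth convex objectives with a minimizer, when the error is adversarial and the dimension is unrestricted. With exact gradients, quadratics are as hard as general convex objectives up to a constant factor. We prove that this fails at every distortion level $\delta\in(0,1)$. With $\theta=\arccos(\delta)/\pi$, the optimal exponent is $1+2\theta$ on convex quadratics, whereas on convex objectives it is at least $1+\theta$ and strictly smaller than $1+2\theta$. As $\delta\to1$, we determine it to first order: it equals $1+\theta+\mathcal O(\theta^{4/3})$. In this limit, convex objectives admit exactly half of the acceleration available on quadratics. The lower bounds hold for all randomized methods. The exact convex exponent at a fixed $\delta$ remains open.

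## 1 Introduction

Sharpness-Aware Minimization (SAM) descends along a gradient evaluated at a perturbed point $x+d$ (Foret et al., 2021). Oikonomou and Loizou (2026) measure the effect of the perturbation by the relative gradient distortion

$$D(x,d)=\frac{\|\nabla f(x+d)-\nabla f(x)\|}{\|\nabla f(x)\|}.$$

Their method, CS-SAM, keeps $D\le e^\rho-1$ for perturbation parameter $\rho$. For suitable parameters it converges at the rate $\mathcal O(1/T)$ on convex objectives, and they list momentum as a future direction. This raises the question of how much a bound $D\le\delta<1$ can certify when the rest of the method may be redesigned freely.

We study the problem $\min_x f(x)$, where $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f_\star$ at a point $x_\star$ with $\|x_0-x_\star\|\le R$. A method sees only vectors $\hat g$ satisfying

$$\|\hat g-\nabla f(x)\|\le\delta\|\nabla f(x)\|.\tag{1}$$

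This error model goes back to Polyak (1987). Gradient descent tolerates every $\delta<1$ (Vernimmen and Glineur, 2025). Accelerated methods keep their rate when $\delta$ is polynomially small in the condition number or the target accuracy (Kornilov et al., 2023; Vasin et al., 2025; Tyurin et al., 2026). For fixed $\delta>0$, Vasin and Gasnikov (2026) use potential theory on quadratics to rule out the rate $\mathcal O(1/T^2)$ for a class of gradient methods.

Quadratics are the natural first choice, because for $\delta=0$ they give the correct complexity of the whole convex class (Nemirovski and Yudin, 1983; Nesterov, 2004). We show that they give the wrong exponent for every $\delta\in(0,1)$.

### 1.1 Main Contributions

Throughout, $\theta=\arccos(\delta)/\pi\in(0,\frac12)$.

**⋄ A separation at every distortion level.** The optimal exponent on convex objectives is strictly smaller than on quadratics (Theorem 3.3). Hence no quadratic instance can give a tight lower bound under (1).

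**⋄ The optimal exponent at large distortion.** No randomized method has an exponent above $1+\theta+C\theta^{4/3}$ on convex objectives (Theorem 3.4). A fixed momentum rule attains every exponent below $1+\theta$, so it is optimal to first order as $\delta\to1$.

**⋄ The benchmarks for these comparisons.** We prove the convex upper bound and identify the quadratic exponent $1+2\theta$ (Theorem 3.1 and Proposition 3.2).

Our lower bounds limit what follows from (1) alone. They do not restrict SAM itself, which also evaluates the exact gradient. Table 1 places the results next to prior work.

**Table 1.** Rates under relative gradient distortion.

| Work | Distortion | Objectives | Result |
|---|---|---|---|
| Oikonomou and Loizou (2026) | that of CS-SAM | convex, generalized smooth | $\mathcal O(1/T)$ |
| Kornilov et al. (2023); Vasin et al. (2025) | $\mathcal O(\sqrt{\mu/L})$ | $\mu$-strongly convex | accelerated linear rate |
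| Vasin and Gasnikov (2026) | fixed | quadratic | no $\mathcal O(1/T^2)$ for their class of methods |
| Theorem 3.1, Proposition 3.2 | fixed | quadratic | exponent $1+2\theta$ |
| **Theorems 3.1, 3.3** | fixed | convex | exponent in $[1+\theta,\,1+2\theta)$ |
| **Theorems 3.1, 3.4** | $\delta\to1$ | convex | exponent $1+\theta+\mathcal O(\theta^{4/3})$ |

## 2 From gradient distortion to hard instances

This section defines the rate exponents and reduces lower bounds to a geometric construction. The reduction is proved in Appendix C.

### 2.1 Distorted oracles and rate exponents

A *$\delta$-oracle* answers a query $x$ with any vector satisfying (1), possibly depending on earlier queries. A method may be adaptive and randomized, may query and output arbitrary points, and may know $L,R,\delta$.

**Definition 2.1 (Rate exponents).** The exponent $\alpha_{\rm conv}(\delta)$ is the supremum of all $\alpha$ with the following property. There is a constant $C$ such that, for every $T$, some method with $T$ oracle calls guarantees
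$$\mathbb E f(\hat x)-f_\star\le CLR^2T^{-\alpha}$$
in every dimension, for every objective as in Section 1 and every $\delta$-oracle. Restricting to quadratics defines $\alpha_{\rm quad}(\delta)$.

### 2.2 Chains

An oracle can hide any component of the gradient of relative size at most $\delta$. This suggests the following relaxation of a zero-chain.

**Definition 2.2 (Chain).** A *$\delta$-chain of length $T$* is an $L$-smooth convex function $f$ on a Euclidean space, with a minimizer of norm at most $R$, together with subspaces $\{0\}=V_0\subseteq\dots\subseteq V_T$ such that
$$\operatorname{dist}(\nabla f(x),V_{k+1})\le\delta\|\nabla f(x)\|\qquad(x\in V_k,\ k<T).$$
Its *gap* is $\Delta=\inf_{V_T}f-f_\star$.

**Proposition 2.3.** *Suppose that there are $\delta_0$-chains of arbitrarily large length $T$ with $\Delta\ge cLR^2T^{-\alpha}$, for a fixed $c>0$. Then $\alpha_{\rm conv}(\delta)\le\alpha$ for every $\delta>\delta_0$. If the chains are quadratic, then also $\alpha_{\rm quad}(\delta)\le\alpha$.*

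## 3 Convergence rates

We first give the benchmarks and then the two main lower bounds. The proofs are in Appendix D and use the lemmas of Appendix B.

### 3.1 Upper bounds and the quadratic exponent

For $T\ge2$ and $p\in(1,2)$, set $\beta=T^{-4/(T-1)}$ and write $(1-\beta z)^{-p}=\sum_nh_nz^n$. Let $\hat g_t$ be the answer at $x_t$. For $0\le t<T$, *fractional momentum* computes

$$x_t=x_0-\eta\sum_{s<t}h_{t-s}\hat g_s,\qquad z_t=x_t-\eta\hat g_t,\qquad \hat x=\frac{\sum_t\beta^{-t}z_t}{\sum_t\beta^{-t}}.\tag{FM}$$

**Theorem 3.1.** *Let $\delta\in(0,1)$ and $0<b<\theta$. There are $c,C>0$, depending only on $b$ and $\delta$, such that (FM) with $\eta=c/L$ and any $\delta$-oracle satisfies*
$$f(\hat x)-f_\star\le CLR^2\Bigl(\frac{\log T}{T}\Bigr)^{p}$$
*in each of the following cases:*

1. *(Convex rate) $p=1+b$.*
2. *(Quadratic rate) $f$ is quadratic and $p=1+2b$.*

**Proposition 3.2.** *For every $\delta\in(0,1)$, $\alpha_{\rm quad}(\delta)=1+2\theta$.*

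On $L$-smooth objectives, the CS-SAM direction with $\rho<\log2$ is an $(e^\rho-1)$-oracle, so Theorem 3.1 applies to it.

### 3.2 Separation at every distortion level

**Theorem 3.3.** *For every $\delta\in(0,1)$,*
$$1+\theta\le\alpha_{\rm conv}(\delta)<1+2\theta=\alpha_{\rm quad}(\delta).$$

The two classes therefore differ by a power of $T$. The proof does not give a useful numerical value for this power.

The hard instance starts from a smoothed maximum of affine functions with correlated slopes. When a single affine piece is active, the gradient meets the chain condition with room to spare. We use this room by capping the weight of each block of pieces, at all scales at once. The caps shrink the largest gradients, so the same smoothness constant permits a longer chain.

### 3.3 The optimal exponent at large distortion

**Theorem 3.4.** *There is an absolute constant $C$ such that, for every $\delta\in(0,1)$,*
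$$1+\theta\le\alpha_{\rm conv}(\delta)\le1+\theta+C\theta^{4/3}.$$
*In particular,*
$$\lim_{\delta\to1}\frac{\alpha_{\rm conv}(\delta)-1}{\alpha_{\rm quad}(\delta)-1}=\frac12 .$$

To see where the factor $\frac12$ comes from, place several copies of a hard instance in sequence and take their maximum. A method can move a small weight $w$ to copies it has already passed. This multiplies the squared gradient of the current copy by about $1-2w$, and the oracle can then hide less. Our construction also rescales the argument of the current copy as $w$ changes. This keeps the factor near $1-w$, at a lower-order cost in smoothness and gap.

**Comparison with exact gradients.** At $\delta=0$ both exponents equal $2$, and the classes differ only in the constant (Drori, 2017). The separation is thus caused by the distortion.

## 4 Conclusion

Under any fixed adversarial distortion in $(0,1)$, smooth convex objectives are polynomially harder than quadratics in high dimension. As the distortion tends to one, they retain half of the quadratic gain over $1/T$. We have not determined $\alpha_{\rm conv}(\delta)$ at any fixed $\delta$, and our two bounds are far apart for small $\delta$. We also do not know whether the term $\theta^{4/3}$ can be removed for $\delta$ close to one.

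# Supplementary Material

Appendix A credits the tools we use. Appendix B contains three lemmas, and Appendices C and D prove the results of Sections 2 and 3.

## A Further Related Work

**Lower bounds.** The closest work is Vasin and Gasnikov (2026). The lower bound in Proposition 3.2 is of the same quadratic kind, and we claim no novelty for it. The random embedding behind Proposition 2.3 follows Woodworth and Srebro (2016) and Carmon et al. (2020). Smoothed maxima of affine functions appear in Guzmán and Nemirovski (2015). Lemma B.1 computes a classical past–future angle in the sense of Helson and Szegő (1960). Our new ingredients are the two nonquadratic constructions in Appendices D.3 and D.4.

**Robust momentum.** The use of a fractional integrator to obtain a constant phase margin goes back to Bode (1945). The positivity step in Appendix D.1 is the multiplier argument of Zames and Falb (1968) and Willems and Brockett (1968). Gannot (2022) applied frequency-domain methods to relative gradient errors.

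## B Auxiliary lemmas

Let $a=\frac12-\theta$, so that $\sin\pi a=\delta$. For a compactly supported step function $u$ on $\mathbb R$, define
$$Iu(s)=\frac1{\Gamma(a)}\int_{-\infty}^s(s-v)^{a-1}u(v)\,dv,\qquad I^*u(s)=\frac1{\Gamma(a)}\int_s^\infty(v-s)^{a-1}u(v)\,dv .$$
These functions lie in $L^2(\mathbb R)$, and the operators have Fourier multipliers $(\pm i\omega)^{-a}$. By the Riesz kernel formula, for some $\kappa=\kappa(\theta)>0$,
$$\langle Iu,Iu'\rangle=\kappa\iint|s-v|^{-2\theta}u(s)u'(v)\,ds\,dv.\tag{2}$$
We write $\|\cdot\|_{>\tau}$ and $\|\cdot\|_{<\tau}$ for the $L^2$ norms on the two half-lines.

**Lemma B.1.** *If $u$ vanishes on $(\tau,\infty)$, then*
$$\delta^2\|Iu\|^2-\|Iu\|_{>\tau}^2=\|Iu-\cos(\pi a)I^*u\|_{<\tau}^2 .$$

*Proof.* The multiplier of $I-\cos(\pi a)I^*$ has modulus $|\omega|^{-a}|e^{i\pi a}-\cos\pi a|=\delta|\omega|^{-a}$. Thus $\|Iu-\cos(\pi a)I^*u\|=\delta\|Iu\|$. The claim follows because $I^*u$ vanishes on $(\tau,\infty)$. ∎

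**Lemma B.2.** *There are $\nu_0,c_0>0$, locally uniform in $\theta$, with the following property. Let $0\le\nu\le\nu_0$ and $\lambda>0$. Suppose that $u\ge0$ vanishes on $(\tau,\infty)$, has mass at least $\lambda^\nu$ on $[\tau-\lambda,\tau]$, and has mass at most $32s^\nu$ on $[\tau-s,\tau]$ for all $s\ge\lambda$. Then*
$$\delta^2\|Iu\|^2-\|Iu\|^2_{>\tau}\ge c_0\lambda^{2\nu-2\theta}.$$

*Proof.* By translation and scaling, take $\tau=0$ and $\lambda=1$. For $N>1$, let $\phi(s)=|s|^{-a}\mathbf 1_{(-N,0)}(s)$. The mass on $[-1,0]$ gives
$$\Gamma(a)\langle I^*u,\phi\rangle\ge\int_1^Ns^{a-1}s^{-a}ds=\log N.$$
For $v>0$,
$$\int_0^{\min(v,N)}(v-s)^{a-1}s^{-a}ds\le C\min\{1,(N/v)^{1/2}\}.$$
Integrating against $u(-v)$ over dyadic ranges gives $\Gamma(a)\langle Iu,\phi\rangle\le C_1N^\nu$ for $\nu\le\frac14$, with $C_1$ independent of $N$ and $\nu$.

Choose $N$ with $\cos(\pi a)\log N\ge2C_1+1$, and then $\nu_0\le\frac14$ with $N^{\nu_0}\le2$. Then $\langle\cos(\pi a)I^*u-Iu,\phi\rangle\ge1/\Gamma(a)$. Cauchy–Schwarz and Lemma B.1 finish the proof. ∎

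**Interval spaces.** Given consecutive intervals $J_1,\dots,J_n$ with right endpoints $\tau_1<\dots<\tau_n$, set
$$G_j=I(\mathbf 1_{J_j}/|J_j|),\qquad E=\operatorname{span}\{G_j\},\qquad V_k=\{x\in E:\langle G_j,x\rangle=0\ \ \forall j>k\}.$$
The functions $G_j$ with $j>k$ vanish before $\tau_k$. Hence
$$\operatorname{dist}(g,V_k)\le\|g\|_{>\tau_k}\qquad(g\in E).\tag{3}$$

For the last lemma, let $S$ be the shift $(Su)_t=u_{t-1}$ on vector sequences indexed by $0,\dots,T-1$, with $u_{-1}=0$. Powers of $1-rS$ are defined by the binomial series.

**Lemma B.3.** *Let $0<r<1$, $0<b<\frac12$ and $A=(1-rS)^b$. If $m=A^{-\top}Ag$, then $\langle m,g\rangle\ge\cos(\pi b)\|m\|\|g\|$.*

*Proof.* Extend $v=Ag$ by zero to $\mathbb Z$. Extend $g=A^{-1}v$ and $m=A^{-\top}v$ using the bilateral shift. Then $g$ vanishes for $t<0$ and $m$ vanishes for $t\ge T$. So the inner product is unchanged and the norms do not decrease.

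The Fourier transforms of $g$ and $m$ are $\hat v/\xi$ and $\hat v/\bar\xi$, where $\xi=(1-re^{i\omega})^b$. They have equal moduli, and their phases differ by at most $\pi b$. ∎

## C Proofs for Section 2

**Proof of Proposition 2.3.** Let the chain live on $\mathbb R^n$, and let $P_k$ be the orthogonal projection onto $V_k$. Take a uniformly random linear isometry $Q:\mathbb R^n\to\mathbb R^N$ and set
$$f_Q(x)=f(Q^\top x)+\tfrac L2\|x-QQ^\top x\|^2.$$
This function is convex and $L$-smooth, has minimum $f_\star$ within distance $R$ of $x_0=0$, and is quadratic if $f$ is.

For the query $x$ with index $k\in\{0,\dots,T-1\}$, put
$$y=P_kQ^\top x,\qquad z=x-Qy,\qquad e=Q^\top x-y.$$
Use the same notation with $k=T$ for the output. Consider the run in which the answers are
$$\hat g=QP_{k+1}\nabla f(y)+Lz.$$
In this run, the point with index $k$ depends on $Q$ only through $QP_k$. Conditionally on $QP_k$ and the method's randomness, $\mathbb E\|e\|^2\le n\|z\|^2/(N-n)$. Let $\xi=(\delta-\delta_0)/6$. For large $N$, with probability at least $\frac12$, we have $\|e\|\le\xi\|z\|$ for all $k\le T$. We work on this event.

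*The answers are valid.* The true gradient is the orthogonal sum $g=Q\nabla f(y+e)+L(z-Qe)$. Hence $L\|e\|\le2\xi\|g\|$ and $\|\nabla f(y)\|\le(1+2\xi)\|g\|$. The chain condition gives
$$\|\hat g-g\|\le\delta_0\|\nabla f(y)\|+2L\|e\|\le(\delta_0+6\xi)\|g\|=\delta\|g\|.$$
So this run is produced by the $\delta$-oracle that returns $\hat g$ when it satisfies (1), and $g$ otherwise.

*The output is far from optimal.* At the output, $\Delta':=f(y)-f_\star\ge\Delta$ and $\|\nabla f(y)\|^2\le2L\Delta'$. Therefore
$$f_Q(\hat x)-f_\star\ge\Delta'-\sqrt{2L\Delta'}\,\|e\|+\tfrac L2\|z-Qe\|^2\ge\tfrac{\Delta'}2-L\|e\|^2+\tfrac L2(1-\xi)^2\|z\|^2\ge\tfrac\Delta2 .$$
Thus some fixed $Q$ gives expected error at least $\Delta/4$. ∎

## D Proofs for Section 3

### D.1 Proof of Theorem 3.1

**Step 1: the corrected points.** Let $g_t=\nabla f(z_t)$. Since $\|g_t-\nabla f(x_t)\|\le2c\|\nabla f(x_t)\|$, we have
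$$\|\hat g_t-g_t\|\le\delta'\|g_t\|,\qquad\delta'=\frac{\delta+2c}{1-2c}.$$
Because $b<\theta$, we can fix $c$ so that $\delta'<\cos\pi b$.

Equip sequences with the inner product $\langle u,v\rangle_\beta=\sum_t\beta^{-t}\langle u_t,v_t\rangle/\sum_t\beta^{-t}$. In this norm, $\|\beta S\|\le\sqrt\beta$. Let $B=1-\beta S$, $A=B^b$ and $y_t=z_t-x_\star$. Then (FM) reads
$$B^py=q-\eta\hat g,\qquad q=(B^p\mathbf 1)(x_0-x_\star).\tag{4}$$

**Step 2: positivity.** We claim that $\langle Ag,A^{-1}B^py\rangle_\beta\ge0$.

If $f$ is quadratic with Hessian $H$ and $p=1+2b$, this quantity is $\langle v,Bv\rangle_\beta$ with $v=H^{1/2}Ay$. It is nonnegative because $\|\beta S\|<1$.

If $p=1+b$, it is a positive multiple of $\sum_{t,s}\Pi_{ts}\langle g_t,y_s\rangle$, where $\Pi=A^\top\operatorname{diag}(\beta^{-t})B$. Write $(1-z)^b=\sum_n a_nz^n$, with $a_n=0$ for $n<0$. Then
$$\Pi_{ts}=\beta^{-t}\bigl(a_{s-t}-\beta a_{s+1-t}\mathbf 1_{s<T-1}\bigr).$$
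We have $a_0=1$ and $a_1\le a_2\le\dots<0$, and all partial sums are positive. So the off-diagonal entries of $\Pi$ are nonpositive and its row sums are nonnegative. Its column sums are $\beta^{-s}((A\mathbf 1)_s-(A\mathbf 1)_{s+1})\ge0$, where $(A\mathbf 1)_T:=0$.

Let $f_t=f(z_t)-f_\star$. Convexity gives $\langle g_t,y_t\rangle\ge f_t$ and $\langle g_t,y_t-y_s\rangle\ge f_t-f_s$. Multiply the first inequality by the sum of row $t$ and the second by $-\Pi_{ts}$, and add. This gives
$$\sum_{t,s}\Pi_{ts}\langle g_t,y_s\rangle\ge\sum_{t,s}\Pi_{ts}f_s\ge0.$$

**Step 3: the gradient bound.** Define $m$ by $\langle m,u\rangle_\beta=\langle Ag,A^{-1}u\rangle_\beta$ for all $u$. The rescaling $u_t\mapsto\beta^{-t/2}u_t$ turns $A$ into $(1-\sqrt\beta S)^b$, so Lemma B.3 applies. Together with Step 2 and (4), it gives
$$\eta(\cos\pi b-\delta')\|m\|_\beta\|g\|_\beta\le\eta\langle m,\hat g\rangle_\beta\le\langle m,q\rangle_\beta .$$
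Since $m=0$ only if $g=0$, we obtain $\|g\|_\beta\le CL\|q\|_\beta$.

**Step 4: the rate.** The coefficients of $(1-z)^p$ have absolute sum at most $4$, so $|(B^p\mathbf 1)_t|\le(1-\beta)^p+4\beta^t$. Also $\|(\beta^t)_t\|_\beta=\beta^{(T-1)/2}=T^{-2}$. Hence $\|q\|_\beta\le CR(1-\beta)^p$. By (4),
$$\|y\|_\beta\le R+2\eta(1-\sqrt\beta)^{-p}\|g\|_\beta\le CR.$$
Finally, convexity gives $f(\hat x)-f_\star\le\langle g,y\rangle_\beta\le CLR^2(1-\beta)^p$, and $1-\beta\le8\log T/T$. ∎

### D.2 Proof of Proposition 3.2

Theorem 3.1 gives $\alpha_{\rm quad}\ge1+2\theta$. For the converse, use the interval space with $J_j=[j-1,j]$ and $n=2T$. Put $z_j=\langle G_j,x\rangle$ and take Nesterov's quadratic in these variables:
$$f(x)=\tfrac12\sum_{j<n}(z_j-z_{j+1})^2+\tfrac12z_n^2-z_1 .$$
Since $|1-e^{i\omega}|^2|\omega|^{-2a}\le4$, we have $\|\sum_j c_j(G_j-G_{j+1})\|^2\le4\sum_j c_j^2$. So $L$ is bounded independently of $n$.

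For $x\in V_k$, the gradient is a combination of $G_1,\dots,G_{k+1}$. By Lemma B.1 and (3), $f$ is a $\delta$-chain. On $V_T$ we have $f\ge-T/2$, while $f_\star=-n/2$ is attained at $z_j=n+1-j$.

These values $z_j$ are the averages over $J_j$ of the tent $\phi(s)=(n+\frac12-|s|)_+$. They are therefore realized by the projection onto $E$ of the function with Fourier transform $(-i\omega)^a\hat\phi$. By scaling, $R^2\le Cn^{2+2\theta}$. Thus $\Delta\ge cLR^2T^{-1-2\theta}$. Apply this construction at levels $\delta_0\uparrow\delta$ and use Proposition 2.3. ∎

### D.3 Proof of Theorem 3.3

Only the strict inequality remains to be proved. Fix a small $\varepsilon\in(0,1)$. The constants $C$ below do not depend on $\varepsilon$ or on the depth $H$, and they are locally uniform in $\theta$.

**Step 1: blocks and capacities.** A block of level $0$ is an interval of length $1$. Let $\lambda_\ell=(2+2\varepsilon)^\ell$. A block of level $\ell+1$ consists of two blocks of level $\ell$, each followed by its *spacer*, an interval of length $\varepsilon\lambda_\ell$. Such a spacer is said to have level $\ell$. A block of level $\ell$ has length $\lambda_\ell$.

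Take one block of level $H\ge1$. Its level-$0$ blocks and spacers are the *pieces* $J_1,\dots,J_n$, numbered from left to right, with $n=3\cdot2^H-2$. We use their interval space. We identify $w\in\mathbb R^n_+$ with the density $\sum_jw_j\mathbf 1_{J_j}/|J_j|$ and write $Gw=\sum_jw_jG_j$. Let
$$m_\ell=(1+\varepsilon)^\ell=\lambda_\ell^\nu,\qquad\nu=\frac{\log(1+\varepsilon)}{\log(2+2\varepsilon)},$$
$$\mathcal W=\{w\ge0:\ w(B)\le m_\ell\text{ for every block $B$ of level }\ell\le H\}.$$
We take $\varepsilon$ so small that $\nu\le\min\{\nu_0,\theta/2\}$.

**Step 2: two estimates.** For $w\in\mathcal W$ and every interval $J$,
$$w(J)\le32\max\{1,|J|\}^\nu.\tag{5}$$
To see this, let $\ell\ge0$ be minimal with $\lambda_\ell\ge|J|$, and let $i=\ell+\lceil\log_2(1/\varepsilon)\rceil$. Then $m_{i+1}\le8m_\ell\le16\max\{1,|J|\}^\nu$. If $i\ge H$, the total mass is at most $m_i$.

Otherwise, tile the top block by blocks of level $i$ and spacers of level at least $i$. All tiles have length at least $\lambda_\ell$, so $J$ overlaps at most two of them. Each such block has mass at most $m_i$. Each such spacer has density at most $m_{i+1}/(\varepsilon\lambda_i)\le m_{i+1}/\lambda_\ell$. Hence $w(J)\le2m_{i+1}$, which proves (5).

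The average of $|s-\cdot|^{-2\theta}$ over $J_j$ is at most $C\max\{|J_j|,\operatorname{dist}(s,J_j)\}^{-2\theta}$. Let $J_j$ be a spacer of level $\ell$. Apply (2) and (5) within distance $\lambda_\ell$ of $J_j$ and on dyadic shells beyond it. This gives
$$0\le\langle G_j,Gw\rangle\le C\varepsilon^{-2\theta}\lambda_\ell^{\nu-2\theta}.\tag{6}$$
For a level-$0$ block the same argument gives the bound $C$. Thus all these inner products lie in $[0,M]$, where $M=C\varepsilon^{-2\theta}$.

**Step 3: the objective and its active pieces.** Set $b_j=2M(2n-j)$ and
$$f(x)=\max_{w\in\mathcal W}\Bigl\{\langle Gw,x\rangle+\sum_jb_jw_j-\tfrac12\|Gw\|^2\Bigr\}.$$
This is the conjugate of a $1$-strongly convex function. So $f$ is convex and $1$-smooth, and $\nabla f(x)=Gw$ for a maximizer $w$.

Let $x\in V_k$. For $j>k$, the derivative of the maximand in $w_j$ is $b_j-\langle G_j,Gw\rangle$, which is strictly decreasing in $j$.

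Suppose that $w_j>0$ for some $j>k+1$. Moving mass from piece $j$ to piece $j-1$ must be infeasible. So some block $B$ ending with piece $j-1$ is *full*, meaning that its constraint is tight, and piece $j$ is the spacer of $B$.

Moreover, $B$ contains piece $k+1$. Otherwise, the same reasoning applies to the first piece of $B$ with positive mass. That piece would be the spacer of a full block inside $B$, which would contain an earlier piece with positive mass.

We conclude that mass after piece $k+1$ lies only on spacers of full blocks containing piece $k+1$. There is at most one such spacer at each level $\ell$, and its mass is at most $m_{\ell+1}-m_\ell=\varepsilon\lambda_\ell^\nu$.

**Step 4: the chain condition.** Let $\tau=\tau_{k+1}$, and split $w=w^-+w^+$ into its parts before and after $\tau$. If $w^+=0$, Lemma B.1 gives $\|Gw\|_{>\tau}\le\delta\|Gw\|$.

Otherwise, let $\ell$ be the lowest level of a spacer charged by $w^+$. Its block is full, contains piece $k+1$, and carries only mass from $w^-$. By (5) and Lemma B.2,
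$$\|Gw^-\|^2_{>\tau}\le\delta^2\|Gw^-\|^2-c_0\lambda_\ell^{2\nu-2\theta}.$$
All $G_j$ are nonnegative functions, so $\|Gw^-\|\le\|Gw\|$. By (6),
$$\|Gw\|^2_{>\tau}-\|Gw^-\|^2_{>\tau}\le2\langle Gw^+,Gw\rangle\le C\varepsilon^{1-2\theta}\sum_{i\ge\ell}\lambda_i^{2\nu-2\theta}\le C\varepsilon^{1-2\theta}\lambda_\ell^{2\nu-2\theta}.$$
Since $\theta<\frac12$, we can fix $\varepsilon$ with $C\varepsilon^{1-2\theta}\le c_0$. Then $\|Gw\|_{>\tau}\le\delta\|Gw\|$ again. By (3), $f$ is a $\delta$-chain of length $T=n-1$.

**Step 5: gap and radius.** The weight that puts mass $m_H$ on the last piece is feasible. For $x\in V_{n-1}$ it gives $f(x)\ge m_H(b_n-M/2)\ge Mnm_H$.

Let $\bar G\in E$ be the image under $I$ of the uniform probability density on the top block. By (2), $\langle G_j,\bar G\rangle\ge\kappa\lambda_H^{-2\theta}$ and $\|\bar G\|^2\le C\lambda_H^{-2\theta}$. The point $x_\star=-4Mn\lambda_H^{2\theta}\bar G/\kappa$ satisfies $\langle G_j,x_\star\rangle+b_j\le0$ for all $j$. Hence $f(x_\star)=0=f_\star$, and $R^2\le CM^2n^2\lambda_H^{2\theta}$. Therefore
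$$\frac\Delta{LR^2}\ge\frac{m_H}{CMn\lambda_H^{2\theta}}\ge c(\varepsilon)\,T^{-\alpha},\qquad\alpha=1+2\theta-(1-2\theta)\log_2(1+\varepsilon).$$
The same $\varepsilon$ works for all distortion levels near $\delta$. Applying Proposition 2.3 with $\delta_0\uparrow\delta$ gives $\alpha_{\rm conv}(\delta)\le\alpha<1+2\theta$. ∎

### D.4 Proof of Theorem 3.4

By Theorem 3.3, it suffices to prove the upper bound on $\alpha_{\rm conv}$ when $t=\tan\pi\theta$ is small. For a subspace $V$, let
$$q_V(g)=\|P_Vg\|^2-t^2\|g-P_Vg\|^2 .$$
This quantity is nondecreasing in $V$. It is nonnegative exactly when $\operatorname{dist}(g,V)\le\delta\|g\|$.

Write $(1-z)^{-1/2}=\sum_nc_nz^n$. Then $(2n+1)c_n^2\le1$, and $c_n^2\le1/(\pi n)$ for $n\ge1$. Set
$$K=\lceil e^{t^{-1/3}}\rceil,\qquad\Lambda=4+\sum_{n<K}c_n^2\le\frac{\log K}\pi+6,\qquad\sigma=t\Lambda,\qquad\zeta=15\sqrt\sigma .$$
We take $t$ so small that $\zeta\le\frac12$ and $2/K\le\zeta/5$.

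The recursion acts on conjugate functions.

**Definition D.1 (Template).** A *template of length $T$ and strength $\lambda$* consists of a Euclidean space $E$, subspaces $\{0\}=V_0\subseteq\dots\subseteq V_T$, and a closed convex function $\psi:E\to[1,\infty]$ with bounded domain and $\psi(0)^2\le2$. We require that, whenever $k<T$, $0<s\le\lambda$, $x\in\partial(\psi^2)(g)$ and $x+sg\in V_k$,
$$q_{V_{k+1}}(g)\ge1,\qquad\text{and}\qquad q_{V_{k+1}}(g)\ge2\ \text{ if }\ \langle x,g\rangle<-\zeta .$$

**Lemma D.2.** *A template of length $T$ and strength $\lambda\le t^2\zeta$ yields a template of length $KT$ and strength $\gamma\lambda/K$, where*
$$\gamma=\frac{(1-\sigma)(1-1/K)}{1+6\sigma\zeta}.$$

*Proof.* **Construction.** Let
$$\ell_j=\sqrt{1+j/K},\qquad\kappa_j=\frac{\ell_{j+1}-\ell_j}{1+6\sigma\zeta}.$$
The variables are a probability vector $(U_0,\dots,U_K)$ and, for $j<K$, vectors $g_j\in E$ and numbers $e_j$ with
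$$0\le e_j\le\min\Bigl\{5\sigma U_j,\ \sum_{i<j}U_i\ell_i/\ell_j\Bigr\}.\tag{7}$$
Put $r_j=U_j+e_j/2$ and $h_j=U_j+e_j$, and define
$$B_j=\frac{r_j^2\,\psi(g_j/r_j)^2}{h_j}-U_j+\zeta(5\sigma U_j-e_j),\qquad\Theta=\sum_{j\le K}U_j\ell_j+\sum_{j<K}\kappa_jB_j .$$
When $U_j=0$, we require $g_j=0$ and set $B_j=0$.

The perspective $r\psi(g/r)$ is nonnegative and convex. The map $(y,h)\mapsto y^2/h$ is convex, and nondecreasing in $y\ge0$. So $B_j$ is closed, convex and positively homogeneous in $(U_j,e_j,g_j)$. It is nonnegative because $r_j^2\ge U_jh_j$. Also,
$$B_j(U,0,0)\le(1+5\sigma\zeta)U.\tag{8}$$

For $j\le K$, let $v_j\in\mathbb R^K$ have coordinates $(v_j)_i=c_{i-j}\mathbf 1_{i\ge j}/\sqrt{2t}$, for $0\le i<K$. Then $v_K=0$ and $0\le\langle v_i,v_j\rangle\le\Lambda/(2t)$. On $E^K\oplus\mathbb R^K$, let $\tilde\psi(g)$ be the minimum of $\Theta$ over all representations
$$g=(g_0,\dots,g_{K-1},v),\qquad v=\sum_jU_jv_j.$$
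Since $\Theta$ is closed and convex with bounded domain, so is $\tilde\psi$, and finite minima are attained. Moreover, $\tilde\psi\ge1$ and $\tilde\psi(0)\le\ell_K=\sqrt2$.

For $k<K$ and $m<T$, let $\tilde V_{kT+m}$ consist of the copies $0,\dots,k-1$ of $E$, the subspace $V_m$ in copy $k$, and the coordinates $i<k$ of $\mathbb R^K$. Let $\tilde V_{KT}$ be the whole space.

Now suppose that
$$x\in\partial(\tilde\psi^2)(g),\qquad x+sg\in\tilde V_{kT+m},\qquad0<s\le\lambda\min_j2\ell_j\kappa_j .$$
Write $q=q_{\tilde V_{kT+m+1}}(g)$ and $\Theta_*=\tilde\psi(g)$, and fix an optimal representation of $g$. It minimizes $\Theta^2-\langle x,g\rangle$ over all feasible variables. Differentiating along segments shows that it also minimizes
$$\mathcal J=2\Theta_*\Theta-\langle x,g\rangle .$$

**Step 1: later copies are inactive.** Let $U_+=\sum_{j>k}U_j$. Set all variables with index $j>k$ to zero and add $U_+$ to $U_k$. This preserves (7). By subadditivity of $B_k$ and (8), $\Theta$ decreases by at least $\kappa_k\sigma\zeta U_+$.

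For $k<j<K$, the component $x_j$ equals $-sg_j$, so deleting $g_j$ does not increase $-\langle x,g\rangle$. For $j\ge k$, the $\mathbb R^K$ component of $x$ has inner product $-s\langle v,v_j\rangle$ with $v_j$. Hence $\mathcal J$ changes by at most
$$U_+\Bigl(-2\kappa_k\sigma\zeta+\frac{s\Lambda}{2t}\Bigr).$$
The bracket is negative because $s\le3\kappa_kt^2\zeta$. Therefore $U_+=0$.

**Step 2: the $\mathbb R^K$ component.** Put
$$w=\sum_{j<k}U_j=1-U_k,\qquad\hat w=\sum_{j<k}U_j\Bigl(1+\frac{k-j}K\Bigr)\ge w.$$
Let $p$ be the vector of the first $k$ coordinates of $v$. The coefficients of $(1-z)^{-3/2}$ are $(2n+1)c_n$, so
$$\hat w=\sqrt{2t}\sum_{n<k}c_n\Bigl(1+\frac{2n+1}K\Bigr)p_{k-1-n}.$$
We have $(1+u)^2\le1+4u$ for $0\le u\le2$. Cauchy–Schwarz then gives $\hat w^2\le2t\Lambda\|p\|^2=2\sigma\|p\|^2$. Also $t^2\|v\|^2\le\sigma/2$. Earlier copies contribute nonnegatively to $q$, so
$$q\ge q_{V_{m+1}}(g_k)+\frac{\hat w^2}{2\sigma}-\frac\sigma2 .\tag{9}$$

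**Step 3: the current copy.** Write $r,h,e$ for $r_k,h_k,e_k$. If $U_k>0$, set
$$g'=\frac{g_k}r,\qquad x'=\frac{h\,x_k}{2\Theta_*\kappa_kr},\qquad s'=\frac{sh}{2\Theta_*\kappa_k}.$$
Optimality in $g_k$ gives $x'\in\partial(\psi^2)(g')$, and we have $x'+s'g'\in V_m$. By (7), $h\le\Theta_*/\ell_k$, so $s'\le\lambda$. The template property therefore applies to $(x',g')$. In particular,
$$q_{V_{m+1}}(g_k)\ge r^2.$$
This also holds when $U_k=0$.

**Step 4: $q\ge1-\sigma$.** We distinguish three cases.

*(a) $\hat w\ge4\sigma$.* Here $r^2\ge(1-w)^2\ge1-2\hat w$, and (9) gives $q\ge1-\sigma/2$.

*(b) $\hat w<4\sigma$ and $\langle x',g'\rangle<-\zeta$.* The second template inequality gives $q\ge2(1-4\sigma)^2-\sigma/2\ge1$.

*(c) $\hat w<4\sigma$ and $\langle x',g'\rangle\ge-\zeta$.* Vary $e$ while keeping $U$ and $g'$ fixed, so that $g_k=rg'$ moves with it. Then
$$\frac1{2\Theta_*\kappa_k}\frac{d\mathcal J}{de}=\frac r{2h}\Bigl(\frac eh\psi(g')^2-\langle x',g'\rangle\Bigr)-\zeta .$$
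The subgradient inequality at $0$ gives $\psi(g')^2\le2+\langle x',g'\rangle$. Since $e/h\le5\sigma$, the right side is at most $\frac12(10\sigma+\zeta)-\zeta<0$.

So $e$ equals its upper bound in (7). That bound is the second entry of the minimum, because $5\sigma U_k\ge4\sigma\ge w$. Using $\ell_j/\ell_k\ge1-(k-j)/K$, we get $e\ge2w-\hat w$. Hence
$$r^2\ge2r-1=1-2w+e\ge1-\hat w .$$
Now (9) gives $q\ge1-\hat w+\hat w^2/(2\sigma)-\sigma/2\ge1-\sigma$.

**Step 5: the second template inequality.** Let $\bar g=(0,\dots,0,v_k)$. By (8), $\tilde\psi(\bar g)\le\ell_{k+1}$. Also $\Theta_*\ge(1-w)\ell_k$. Since $s\le\lambda/K$, we have $\langle x,\bar g\rangle\ge-s\Lambda/(2t)\ge-1/K$. The subgradient inequality at $\bar g$ gives
$$\langle x,g\rangle\ge\Theta_*^2-\ell_{k+1}^2+\langle x,\bar g\rangle\ge-4w-2/K .$$
Thus $\langle x,g\rangle<-\zeta$ forces $w\ge\zeta/5=3\sqrt\sigma$. Then (9) gives $q\ge\frac92-\frac\sigma2\ge2$.

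**Step 6: normalization.** Replace $\tilde\psi$ by $g\mapsto\tilde\psi(\sqrt{1-\sigma}\,g)$. This divides $q$ by $1-\sigma$, preserves $\langle x,g\rangle$, and multiplies the permitted range of $s$ by $1-\sigma$. Finally,
$$2\ell_j(\ell_{j+1}-\ell_j)=\tfrac1K-(\ell_{j+1}-\ell_j)^2\ge\tfrac1K\bigl(1-\tfrac1K\bigr),$$
which gives the stated strength. ∎

**Starting the recursion.** Take $E=V_1=\mathbb R$ and $\psi(g)=\sqrt2-(\sqrt2-1)g/2$ on $[0,2]$. On $[0,2)$, every subgradient of $\psi^2$ is below $-\frac25$. So $x+sg=0$ with $s\le\frac15$ forces $g=2$, where $q_{V_1}(g)=4$. This is a template of length $1$ and strength $t^2\zeta$. By Lemma D.2, for every $H$ there is a template with
$$T=K^H,\qquad\lambda=t^2\zeta(\gamma/K)^H .$$

**From a template to a chain.** Let $\varphi$ be the convex conjugate of $\psi^2$. It is finite, $\varphi\ge-2$, and $\varphi(0)\le-1$. On $E\oplus\mathbb R$, let $f$ be the Moreau envelope with parameter $\lambda$ of
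$$F(x,u)=\max\{\varphi(x)+u/t,\ -3\}.$$
Then $f$ is convex and $(1/\lambda)$-smooth, and it attains $f_\star=-3$ at $(0,-2t)$.

Let $y\in V_k$, and let $(x,u)=(y,0)-\lambda\nabla f(y,0)$ be the proximal point, so that $\nabla f(y,0)\in\partial F(x,u)$. The last coordinate of any subgradient of $F$ lies in $[0,1/t]$. Hence $u/t\ge-\lambda/t^2\ge-\frac12$, and only the first branch of $F$ is active. It follows that $f(y,0)\ge-\frac52$ and
$$\nabla f(y,0)=(g,1/t),\qquad x\in\partial(\psi^2)(g),\qquad x+\lambda g=y .$$
For $k<T$, this gives $q_{V_{k+1}\oplus0}(\nabla f(y,0))=q_{V_{k+1}}(g)-1\ge0$. So $f$ is a $\delta$-chain with $\Delta\ge\frac12$ and $LR^2=4t^2/\lambda$.

**The exponent.** We obtain $\Delta\ge(\zeta/8)LR^2T^{-\alpha}$, where
$$\alpha=1+\frac{\log(1/\gamma)}{\log K}\le1+\frac{\sigma+C\sigma^{3/2}}{\log K}\le1+\frac t\pi+Ct^{4/3}\le1+\theta+C\theta^{4/3}.$$
Here we used $\sigma\le t(\log K/\pi+6)=\mathcal O(t^{2/3})$ and $\log K\ge t^{-1/3}$. Proposition 2.3 with $\delta_0\uparrow\delta$ gives the upper bound on $\alpha_{\rm conv}(\delta)$. The lower bound is Theorem 3.1, and the limit follows from Proposition 3.2. ∎
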